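# Dithered Projection Ensembles: Error Propagation without a Common Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A projection ensemble approximates a return distribution by a mixture of several representations that share one Bellman target. Zanger, Böhmer and Spaan (2024) proved that its error obeys a Bellman inequality if all members are Lipschitz in one Wasserstein metric. The quantile and categorical projections, which their algorithm combines, have no such metric in common. We remove the hypothesis for categorical members. After zero-mean noise on the scale of the grid spacing $\Delta$ is added to the targets, these members act as non-expansions in a smoothed $p$-Wasserstein metric, for every $p\in[1,\infty]$. The quantile–categorical ensemble then has a unique fixed point and propagates errors with factor $\gamma$, in every finite MDP and at every discount $\gamma<1$. Its tabular temporal-difference rule converges almost surely. Noise of this order is necessary: without noise, the ensemble can cycle and have several fixed points at every discount. For Gaussian noise of variance $\sigma^2$, we show that uniqueness is lost at effective horizon $\Theta(e^{\pi^2\sigma^2/\Delta^2})$.

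## 1 Introduction

An agent that explores optimistically needs a bound on the error of its value estimates. With bootstrapped targets, it can only examine the discrepancy between an estimate and its one-step backup. A propagation theorem converts these local discrepancies into a bound on the total error.

Zanger et al. (2024) gave such a theorem for ensembles in distributional reinforcement learning (RL). Let $\Omega$ be the average of projections $\Pi_1,\dots,\Pi_M$ that are $c_i$-Lipschitz in the 1-Wasserstein distance $w_1$, and let $\bar c_1$ be the mean of the $c_i$. If the projected Bellman operator $\Omega\mathcal T^\pi$ is a contraction with fixed point $\eta_E$, their Theorem 3 states that

$$w_1(\hat\eta,\eta_E)(x)\le w_1(\hat\eta,\Omega\mathcal T^\pi\hat\eta)(x)+\bar c_1\gamma\,\mathbb E\big[w_1(\hat\eta,\eta_E)(X_1)\mid X_0=x\big].\tag{1}$$

Their algorithm, PE-DQN, mixes a quantile and a categorical projection. The first is Lipschitz in $w_p$ only for $p=\infty$, and the second only for $p=1$. Hence $\bar c_1=\infty$, and changing $p$ does not help.

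In this paper, we prove a propagation theorem that covers this ensemble. The tool is *dither*, independent zero-mean noise added to each target. We make three contributions.

(1) We extend (1) to every $p\in[1,\infty]$ with no Lipschitz assumption on the categorical members (Theorem 3). An explicit dither of variance $O(\Delta^2)$ gives them modulus exactly one, whatever the horizon and the number of atoms. Almost sure convergence of the sample-based ensemble follows (Corollary 5).

(2) We prove the same inequality for Gaussian noise, with an explicit modulus that is exponentially close to one (Theorem 4). If the rewards already contain such noise, this result concerns the unmodified ensemble.

(3) We give matching lower bounds (Theorem 6). The noiseless ensemble admits no propagation inequality in any metric. The size of the dither and the Gaussian horizon threshold are both optimal up to constant factors.

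## 2 Related Work

The contraction theory of distributional RL begins with Bellemare et al. (2017). Rowland et al. (2018) analyzed the categorical projection in the Cramér distance and noted that contraction fails in $w_p$ for $p>1$. Dabney et al. (2018) analyzed the quantile projection in $w_\infty$ and noted that it fails for finite $p$. Later work gives asymptotic and finite-sample guarantees for each projection separately (Rowland et al., 2024; Cheng et al., 2026; Kaya and Hashemi, 2026), or avoids projections by propagating moments (Bringas Miranda et al., 2026). The closest work is Zanger et al. (2024), whose mixture operator and triangle-inequality argument we use. A related propagation rule for variances is due to O'Donoghue et al. (2018). We know of no earlier convergence theorem or counterexample for the quantile–categorical mixture.

Dither is a classical remedy for quantization artifacts (Lipshitz et al., 1992). Our choice of a band-limited density is inspired by Widrow's quantizing theorem (Widrow et al., 1996). That theorem concerns an unbounded uniform quantizer, whereas we need a transport inequality on a finite grid with clipping. Gaussian smoothing of categorical targets is used by Imani and White (2018) and Farebrother et al. (2024), and smoothed Wasserstein distances were studied by Goldfeld and Greenewald (2020). The Gaussian proof adapts Lindeberg's replacement method and the extremal norms of Rota and Strang (1960).

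## 3 Background

We evaluate a fixed policy $\pi$ in a finite MDP with discount $\gamma\in(0,1)$ and effective horizon $H=1/(1-\gamma)$. We write $x=(s,a)$, so that $X_0,X_1,\dots$ is the induced chain on state-action pairs. Given $X_0$, the pair $(R_0,X_1)$ has any joint law with $\mathbb E|R_0|<\infty$. For a nonnegative function $e$, put

$$\|e\|_{p,x}=\mathbb E[e(X_1)^p\mid X_0=x]^{1/p}.$$

For $p=\infty$, this is the maximum of $e$ over the possible successors of $x$.

### 3.1 Distributional backups with noise

Let $\mathscr P$ be the set of laws on $\mathbb R$ with finite mean, and let $\mathcal D(Z)$ denote the law of $Z$. The Wasserstein distance is $w_p(\nu,\nu')=\|F_\nu^{-1}-F_{\nu'}^{-1}\|_{L^p(0,1)}$, where $F_\nu^{-1}(\tau)=\inf\{y:F_\nu(y)\ge\tau\}$. We read "finite $p$-th moment" as "bounded support" when $p=\infty$. Mixing optimal couplings shows that $d=w_p$ satisfies the *mixture inequality*: for random laws $\nu,\nu'$ and a random variable $e$,

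$$d(\nu,\nu')\le e\ \text{ a.s.}\quad\Longrightarrow\quad d(\mathbb E\nu,\mathbb E\nu')\le\|e\|_{L^p}.\tag{2}$$

Let $\xi$ be an independent zero-mean noise variable. For $Z\sim\nu$, define

$$B_r\nu=\mathcal D(r+\gamma Z+\xi),\qquad \mathcal T_\xi\eta(x)=\mathbb E[B_{R_0}\eta(X_1)\mid X_0=x].$$

The case $\xi=0$ is the usual operator $\mathcal T^\pi$, whose fixed point is the return distribution $\eta^\pi$ with mean $Q^\pi$.

### 3.2 Categorical and quantile projections

A **categorical projection** has a grid $z_1<\dots<z_K$ with spacing $\Delta$. It is $\Pi_C\nu=\sum_k(\int h_k\,d\nu)\delta_{z_k}$, where $h_k(y)=(1-|y-z_k|/\Delta)_+$, except that $h_1=1$ below $z_1$ and $h_K=1$ above $z_K$. It is linear and non-expansive in $w_1$. It is not Lipschitz for $p>1$, since $w_p(\Pi_C\delta_{z_1},\Pi_C\delta_{z_1+\epsilon\Delta})=\epsilon^{1/p}\Delta$ for $0<\epsilon\le1$.

The **quantile projection** is $\Pi_Q\nu=\frac1N\sum_j\delta_{\theta_j}$, with $\theta_j=F_\nu^{-1}(\tau_j)$ and $\tau_j=(2j-1)/(2N)$. It is non-expansive in $w_\infty$. It is discontinuous for finite $p$, since on the laws $m\delta_0+(1-m)\delta_1$ it jumps at $m=\tau_1$.

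Both projections and $\mathcal T_\xi$ preserve the stochastic order. We call $\frac12(\Pi_Q+\Pi_C)$ the **QC ensemble**.

## 4 Error propagation with dithered ensembles

Fix $p\in[1,\infty]$. A *$p$-ensemble* is an average $\Omega=\frac1M\sum_i\Pi_i$ in which each member is of one of two kinds:

- a categorical projection, on its own grid of spacing at most $\Delta$;
- a map from $\mathscr P$ to laws with finite $p$-th moment that is $c_i$-Lipschitz in $w_p$.

For $\kappa\ge1$, assign $c_i=\kappa$ to the categorical members and put $\bar c_p(\kappa)=(\frac1M\sum_ic_i^p)^{1/p}$, the maximum if $p=\infty$. The QC ensemble is an $\infty$-ensemble with $\bar c_\infty(\kappa)=\kappa$. We study the operator $\mathcal U=\Omega\mathcal T_\xi$.

We first isolate what a metric must do. A pseudometric $d:\mathscr P^2\to[0,\infty]$ is *$\kappa$-compatible* if, for all $r,\nu,\nu'$:

- **C.1** $d\le w_p$, and $d$ satisfies (2).
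- **C.2** $w_p(B_r\nu,B_r\nu')\le\gamma\,d(\nu,\nu')$.
- **C.3** $d(\Pi_iB_r\nu,\Pi_iB_r\nu')\le\kappa\gamma\,d(\nu,\nu')$ for every categorical member.

**Proposition 1.** *Let $d$ be $\kappa$-compatible, and suppose $\rho=\bar c_p(\kappa)\gamma<1$. Then $\mathcal U$ has a unique fixed point $\eta_E$, and $w_1(\mathcal U^k\eta,\eta_E)=O(\rho^k)$ for every $\eta$. Every $\hat\eta$ with finite $p$-th moments satisfies*

$$d(\hat\eta,\eta_E)(x)\le d(\hat\eta,\mathcal U\hat\eta)(x)+\rho\,\|d(\hat\eta,\eta_E)\|_{p,x}.\tag{3}$$

*Let the bonus $b$ be the unique solution of $b(x)=d(\hat\eta,\mathcal U\hat\eta)(x)+\rho\|b\|_{p,x}$, and let $\hat Q,Q_E$ be the means of $\hat\eta,\eta_E$. Then*

$$|\hat Q-Q_E|\le d(\hat\eta,\eta_E)\le b,\qquad w_1(\hat\eta,\eta_E)(x)\le w_1(\hat\eta,\mathcal U\hat\eta)(x)+\rho\|b\|_{p,x}.\tag{4}$$

All proofs are in Appendix A. With $p=1$, $\xi=0$, $\kappa=1$ and $d=w_1$, inequality (3) is (1). The difficulty is to find a compatible metric when $p>1$.

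### 4.1 Rounding between two noise steps

A categorical projection rounds randomly to its grid. The next result controls rounding that is both preceded and followed by noise. Call a positive function $\psi$ *$\kappa$-flat* on a grid of spacing $\Delta$ if

$$\sum_{k=1}^{K-1}\psi(z_k+s\Delta)\le\kappa\sum_{k=1}^K\psi(z_k)\qquad\text{for all }s\in[0,1].$$

**Proposition 2.** *Let $\Pi^1,\dots,\Pi^n$ be categorical projections, $a>0$ and $r_t\in\mathbb R$. Let $\xi_0,\dots,\xi_n$ be independent, with positive, bounded, continuous densities $\varphi_t$. Consider the chain*

$$Y_0=\theta+\xi_0,\qquad \hat Y_t\sim\Pi^t\delta_{Y_{t-1}},\qquad Y_t=r_t+a\hat Y_t+\xi_t,$$

*and let $W\nu$ be the law of $Y_n$ when $\theta\sim\nu$. Suppose that $z\mapsto\varphi_{t-1}(z-u)\varphi_t(v-az)$ is $\kappa_t$-flat on the $t$-th grid for all $t,u,v$. Then, for every $p\in[1,\infty]$,*

$$w_p(W\nu,W\nu')\le a^n\kappa_1\cdots\kappa_n\,w_p(\nu,\nu').$$

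Each interior noise variable serves both adjacent roundings at full strength. This is the source of the sharp exponent in Section 4.3.

### 4.2 Propagation at every discount

Let $\zeta,\zeta'$ be independent with the even probability density

$$\varphi(z)\propto\left(\frac{\sin^2u+\sinh^21}{1+u^2}\right)^2,\qquad u=\frac z{6\Delta}.\tag{5}$$

We use the dither $\xi=\zeta+\gamma\zeta'$ and the smoothed distance $d_p(\nu,\nu')=w_p(\nu*\varphi,\nu'*\varphi)$.

**Theorem 3.** *This dither satisfies $\mathbb E\xi^2\le108(1+\gamma^2)\Delta^2$. For every $p\in[1,\infty]$ and every $p$-ensemble, $d_p$ is $1$-compatible. Thus all conclusions of Proposition 1 hold with $\rho=\bar c_p(1)\gamma$ whenever this number is less than one.*

*In particular, for every finite MDP, every $\gamma<1$ and all $N,K$, the dithered QC ensemble converges to a unique fixed point, and every boundedly supported $\hat\eta$ satisfies*

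$$d_\infty(\hat\eta,\eta_E)(x)\le d_\infty(\hat\eta,\mathcal U\hat\eta)(x)+\gamma\max_{x':\,\Pr(x'\mid x)>0}d_\infty(\hat\eta,\eta_E)(x').$$

The dither leaves $Q^\pi$ unchanged. It adds $\sum_t\gamma^t\xi_t$ to the return, and so moves $\eta^\pi$ by at most $11\Delta\sqrt H$ in $w_2$. For comparison, categorical rounding itself injects variance up to $\Delta^2/4$ per backup.

As in (1), the fixed point retains a projection bias. Since $\mathcal T_\xi$ contracts $w_1$ by $\gamma$ along transitions, the usual telescoping argument gives

$$|\hat Q-Q^\pi|(x)\le b(x)+\sum_{t\ge0}\gamma^t\,\mathbb E\big[w_1(\eta_E,\mathcal T_\xi\eta_E)(X_t)\mid X_0=x\big].$$

The sum collects the members' projection errors, including clipping.

### 4.3 Gaussian noise

Let $w_p^{(s)}$ be the distance $w_p$ after both arguments are convolved with $\mathcal N(0,s^2)$. Put

$$\vartheta(q)=\prod_{m\ge1}\left(\frac{1+q^{2m-1}}{1-q^{2m-1}}\right)^2=1+4q+O(q^2).$$

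**Theorem 4.** *Let $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and put*

$$\kappa=\vartheta(q),\qquad q=\exp\left(-\frac{2\pi^2\sigma^2}{(1+\gamma^2)\Delta^2}\right).$$

*Every $p$-ensemble has a $\kappa$-compatible pseudometric $d$ with*

$$w_p^{(\sigma/\gamma)}\le d\le\vartheta\big(e^{-2\pi^2\sigma^2/(3\Delta^2)}\big)\,w_p^{(\sigma/\sqrt2)}.$$

*In particular, Proposition 1 holds for the QC ensemble with $\rho\le\sqrt\gamma$ whenever $H\le\frac1{10}e^{\pi^2\sigma^2/\Delta^2}$.*

At the discounts used by Zanger et al. (2024), less than one grid cell of noise is enough. The condition $\kappa\gamma<1$ holds with $\sigma=0.8\Delta$ for $\gamma=0.99$, and with $\sigma=0.9\Delta$ for $\gamma=0.997$.

## 5 Temporal-difference learning with dithered ensembles

We now pass from exact backups to samples. Write the QC estimate as $\eta(x)=\frac1{2N}\sum_j\delta_{\theta_j(x)}+\frac12\mu(x)$, with $\mu(x)$ on the grid. At step $k$, draw a fresh triple $(R_0,X_1,\xi)$ for each $x$. Let $\hat\nu$ be the image of $\eta(X_1)$ under $z\mapsto R_0+\xi+\gamma z$, and update

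$$\theta_j\leftarrow\theta_j+\alpha_k\big(\tau_j-F_{\hat\nu}(\theta_j)\big),\qquad \mu\leftarrow(1-\alpha_k)\mu+\alpha_k\Pi_C\hat\nu.$$

These are the standard tabular quantile and categorical rules, driven by the shared target.

**Corollary 5.** *Let the deterministic steps $\alpha_k\in(0,1]$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. With the dither of Theorem 3, or with Gaussian noise such that $\kappa\gamma<1$, the parameters converge almost surely to those of $\eta_E$.*

## 6 Lower bounds

### 6.1 How much noise is necessary?

Two distinct fixed points rule out every inequality of the form (3) with $\rho<1$, in every metric that puts them at a finite positive distance. Indeed, take one of them as $\hat\eta$. Its residual vanishes, but its error does not.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold for the QC ensemble.*

*(a) Let $\xi=0$. For every $\gamma\in(0,1)$, every $N\ge1$ and every grid with $K\ge2$, there is a four-state MDP with deterministic rewards and returns in $[z_1,z_2]$ for which $\mathcal U$ has at least two fixed points and a non-convergent orbit.*

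*(b) Suppose that $\mathbb E\xi^2\le c\Delta^2$ and $\gamma\ge1-c$. There is a $K_0$, depending on $\gamma$ and the law of $\xi/\Delta$, with the following property. For all $N\ge1$ and $K\ge K_0\sqrt N$, some one-state MDP and some grid of $K$ atoms with spacing $\Delta$ give $\mathcal U$ at least two fixed points.*

*(c) The conclusion of (b) also holds if $\xi\sim\mathcal N(0,\sigma^2)$ and $H\ge Ce^{\pi^2\sigma^2/\Delta^2}$.*

Parts (b) and (c) include $N=K$ for all large $K$. Part (b) shows that the variance in Theorem 3 has optimal order. Part (c) matches Theorem 4 up to a constant factor in the horizon. None of this contradicts (1), whose hypotheses the QC ensemble does not meet.

### 6.2 Can the worst successor be replaced by an average?

Inequality (1) averages over successors, while Theorem 3 takes a maximum for the QC ensemble. The quantile member forces this.

**Proposition 7.** *Consider the QC ensemble with the dither of Theorem 3. For every $p<\infty$ and $C>0$, there are a three-state MDP, an estimate $\hat\eta$ and a state $x$ with $\hat\eta(x)=\mathcal U\hat\eta(x)$ and*

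$$\hat Q(x)-Q_E(x)>C\,\|w_\infty(\hat\eta,\eta_E)\|_{p,x}.$$

## 7 Conclusion

Noise on the scale of the grid lets categorical members join an ensemble in any Wasserstein geometry. This gives a propagation theorem and a convergence theorem for the quantile–categorical mixture, and the lower bounds show that such noise is required. Our results concern tabular policy evaluation, and the constant in Theorem 3 is not optimized. We have not treated control or function approximation, nor the use of ensemble disagreement as a proxy for the residual.

## A Appendix

### A.1 Proof of Proposition 1

Let $e=d(\eta,\eta')$. By C.2 and (2),

$$w_p(\mathcal T_\xi\eta,\mathcal T_\xi\eta')(x)\le\gamma\|e\|_{p,x}.\tag{6}$$

For a member of the second kind, C.1 and (6) give $d(\Pi_i\mathcal T_\xi\eta,\Pi_i\mathcal T_\xi\eta')(x)\le c_i\gamma\|e\|_{p,x}$. For a categorical member, the same bound with $c_i=\kappa$ follows from linearity, C.3 and (2). Mixing the members yields

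$$d(\mathcal U\eta,\mathcal U\eta')(x)\le\rho\|e\|_{p,x}.\tag{7}$$

Since $w_1\le w_p$ and categorical members are non-expansive in $w_1$, we also have

$$w_1(\Omega\nu,\Omega\nu')\le\bar c_p(\kappa)\,w_p(\nu,\nu').\tag{8}$$

Put $\eta_k=\mathcal U^k\eta$ and $\nu_k=\mathcal T_\xi\eta_k$. For $k\ge1$ the laws $\eta_k(x)$ have finite $p$-th moments, so $d(\eta_1,\eta_2)$ is finite. By (7) and (6), $w_p(\nu_k,\nu_{k+1})=O(\rho^k)$. Summing the differences of quantile functions in $L^p$ gives a limit $\nu_\infty$ with $w_p(\nu_k,\nu_\infty)=O(\rho^k)$.

Set $\eta_E=\Omega\nu_\infty$. By (8), $w_1(\eta_k,\eta_E)=O(\rho^k)$. Continuity of $\mathcal T_\xi$ in $w_1$ gives $\mathcal T_\xi\eta_E=\nu_\infty$, so $\eta_E$ is fixed. Any two fixed points are at finite $d$-distance, hence at distance zero by (7). By (6) their targets agree, so they are equal.

The triangle inequality and (7) give (3). The map defining $b$ is monotone and is a $\rho$-contraction in the maximum norm. Iterating it from $d(\hat\eta,\eta_E)$ gives $d(\hat\eta,\eta_E)\le b$. By C.2, $d$ dominates the difference of means. The last inequality in (4) follows from the triangle inequality, (8) and (6). ∎

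### A.2 Proof of Proposition 2

For the $t$-th grid, with spacing $\Delta$ and cells $I_k=[z_k,z_{k+1}]$, define two measures on $\mathbb R^2$:

$$\mathsf P_t(dy,d\hat y)=\sum_{k\le K}h_k(y)\,dy\,\delta_{z_k}(d\hat y),\qquad \mathsf A_t(dy,d\hat y)=\frac1\Delta\sum_{k<K}\mathbf 1_{I_k}(y)\mathbf 1_{I_k}(\hat y)\,dy\,d\hat y.$$

Let $\chi_1=\varphi_{t-1}(\cdot-u)$ and $\chi_2=\varphi_t(v-a\,\cdot)$. The function $\psi_{s,s'}(z)=\chi_1(z+(s'-s)\Delta)\chi_2(z)$ is $\kappa_t$-flat. Integrating over $s,s'\in[0,1]$,

$$\begin{aligned}\int\chi_1\otimes\chi_2\,d\mathsf A_t&=\Delta\iint\sum_{k<K}\psi_{s,s'}(z_k+s\Delta)\,ds\,ds'\\&\le\kappa_t\Delta\iint\sum_{k\le K}\psi_{s,s'}(z_k)\,ds\,ds'\le\kappa_t\int\chi_1\otimes\chi_2\,d\mathsf P_t.\end{aligned}\tag{9}$$

The last step holds because $s'-s$ has the triangular density and $(1-|y-z_k|/\Delta)_+\le h_k(y)$.

Let $F(\theta,y)=\Pr_\theta(Y_n\le y)$. With $y_n=y$, put

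$$\Psi=\varphi_0(y_0-\theta)\prod_{t=1}^n\varphi_t(y_t-r_t-a\hat y_t).$$

We claim that

$$\partial_yF=\int\Psi\prod_t\mathsf P_t(dy_{t-1},d\hat y_t),\qquad -\partial_\theta F=a^n\int\Psi\prod_t\mathsf A_t(dy_{t-1},d\hat y_t).\tag{10}$$

The first formula is the density of $Y_n$. For the second, pass the function $z\mapsto\Pr(r_n+az+\xi_n>y)$ backward through the chain. Its derivative is $a\varphi_n(y-r_n-az)$. Each rounding replaces a function by its linear interpolant on the grid. This replaces its derivative by the cell averages, and by zero outside the grid, which is the action of $\mathsf A_t$. Each noise step with $t\ge1$ averages the derivative against $\varphi_t$ and multiplies it by $a$. The initial step averages against $\varphi_0$. This proves (10). Both derivatives are jointly continuous by dominated convergence.

The pair $(y_{t-1},\hat y_t)$ occurs in exactly two factors of $\Psi$, and these have the form $\chi_1\otimes\chi_2$. By Tonelli's theorem and (9), we may replace each $\mathsf A_t$ by $\kappa_t\mathsf P_t$ in turn. Hence

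$$0\le-\partial_\theta F\le L\,\partial_yF,\qquad L=a^n\kappa_1\cdots\kappa_n.$$

It follows that $F(\theta+h,y)\le F(\theta,y)\le F(\theta+h,y+Lh)$ for $h\ge0$. Thus every quantile of $W\delta_\theta$ is $L$-Lipschitz in $\theta$. Couple the inputs optimally and use a common quantile level for the outputs. ∎

### A.3 Proof of Theorem 3

**Lemma 8.** *If $\psi>0$ is smooth and $|\psi^{(n)}|\le(3.6/\Delta)^n\psi$ for all $n$, then $\psi$ is $1$-flat on every grid of spacing at most $\Delta$.*

*Proof.* Rescale so that the grid is $1,\dots,K$. Then $|\psi^{(n)}|\le3.6^n\psi$, so the Taylor series of $\psi$ converges to it everywhere. Write $\frac{x/2}{\sin(x/2)}=\sum_nu_nx^{2n}$ for $|x|<2\pi$, where $u_0=1$ and all $u_n>0$. Define $\psi_*=\sum_n(-1)^nu_n\psi^{(2n)}$. Then

$$\psi_*\ge\left(2-\frac{1.8}{\sin1.8}\right)\psi>0.$$

Averaging over a centered unit interval acts on Taylor series as $\frac{\sinh(D/2)}{D/2}$, where $D$ denotes differentiation. The series defining $\psi_*$ is $\frac{D/2}{\sinh(D/2)}\psi$. All series converge absolutely, so $\int_{z-1/2}^{z+1/2}\psi_*=\psi(z)$. Therefore

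$$\sum_{k=1}^{K-1}\psi(k+s)=\int_{1/2+s}^{K-1/2+s}\psi_*\le\int_{1/2}^{K+1/2}\psi_*=\sum_{k=1}^K\psi(k).\qquad∎$$

To apply the lemma, put

$$A(u)=\frac{\sin(u+i)}{u+i}=\frac12\int_{-1}^1e^{it(u+i)}\,dt,$$

so that $\varphi(z)\propto|A(z/(6\Delta))|^4$. For $n\ge1$, differentiate under the integral and integrate by parts once. This gives

$$|u+i|\,|A^{(n)}(u)|\le\cosh1+\int_0^1nt^{n-1}\cosh t\,dt\le2\cosh1.$$

Since $|u+i|\,|A(u)|\ge\sinh1$, we obtain $|A^{(n)}|\le(2\coth1)^n|A|$.

Up to a constant, $\psi(z)=\varphi(z-u)\varphi(v-z)$ is a product of eight shifted or reflected copies of $A$ and $\bar A$, each dilated by $6\Delta$. Leibniz's rule gives $|\psi^{(n)}|\le(16\coth1/(6\Delta))^n\psi$. As $16\coth1/6<3.6$, the function $\psi$ is $1$-flat. Proposition 2 with $n=a=1$ now shows that

$$\nu\mapsto\big(\Pi_i(\nu*\varphi)\big)*\varphi\quad\text{is non-expansive in }w_p\tag{11}$$

for every categorical member.

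Convolution is linear and non-expansive, so $d_p$ satisfies C.1. Next, $B_r\nu=\nu_r*\varphi$, where $\nu_r=\mathcal D(r+\gamma(Z+\zeta'))$, and $w_p(\nu_r,\nu'_r)=\gamma d_p(\nu,\nu')$. This gives C.2. Applying (11) to $\nu_r$ and $\nu'_r$ gives C.3 with $\kappa=1$.

Finally, the numerator $\sin^2u+\sinh^21$ in (5) lies between $\sinh^21$ and $\cosh^21$. Also $\int u^2(1+u^2)^{-2}du=\int(1+u^2)^{-2}du$. Hence $\mathbb E\zeta^2\le36\Delta^2\coth^41\le108\Delta^2$. ∎

### A.4 Proof of Theorem 4

**Lemma 9.** *Let $\psi$ be a positive multiple of a Gaussian density with variance $v$, and put $\Theta(s)=\sum_{k\in\mathbb Z}\psi(k+s)$. Then $\max\Theta/\min\Theta=\vartheta(e^{-2\pi^2v})$, and $\psi$ is flat on $1,\dots,K$ with this constant.*

*Proof.* Let $m$ be the center of $\psi$ and $q=e^{-2\pi^2v}$. Poisson summation and Jacobi's triple product give

$$\begin{aligned}\frac{\Theta(s)}{\int\psi}&=1+2\sum_{j\ge1}q^{j^2}\cos2\pi j(m-s)\\&=\prod_{j\ge1}(1-q^{2j})\big(1+2q^{2j-1}\cos2\pi(m-s)+q^{4j-2}\big).\end{aligned}\tag{12}$$

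This proves the first claim. By log-concavity, the laws $P_s(k)=\psi(k+s)/\Theta(s)$ on $\mathbb Z$ decrease with $s$ in likelihood-ratio order, hence stochastically. So for $s\in[0,1]$,

$$P_s(k\le K-1)\le P_1(k\le K-1)=P_0(k\le K),\qquad P_s(k\le0)\ge P_0(k\le0).$$

Subtracting gives $P_s(\{1,\dots,K-1\})\le P_0(\{1,\dots,K\})$. Multiply by $\Theta(s)$. ∎

Consider all compositions $W=B_{r_n}\Pi_{i_n}\cdots B_{r_1}\Pi_{i_1}B_{r_0}$, with $n\ge0$, real $r_t$ and categorical members $\Pi_{i_t}$. Define

$$d(\nu,\nu')=\sup_W\frac{w_p(W\nu,W\nu')}{\gamma(\kappa\gamma)^n}.$$

The products in Proposition 2, with $a=\gamma$, are Gaussian with variance $\sigma^2/(1+\gamma^2)$. They are $\kappa$-flat on every member's grid, by Lemma 9 and the monotonicity of $\vartheta$. Hence $d\le w_p$. Each $W$ is linear, so $d$ satisfies (2).

The case $n=0$ gives C.2 and $d\ge w_p^{(\sigma/\gamma)}$. Condition C.3 holds because $W\Pi_iB_r$ is a composition of the same form with $n+1$ projections.

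For the upper bound, write the noise in $B_{r_0}$ as $\gamma\xi'+\xi''$, with independent Gaussians of variances $\sigma^2/2$ and $\sigma^2(1-\gamma^2/2)$. Absorb $\xi'$ into the input. Only the first product in Proposition 2 changes, and its variance is at least $\sigma^2/3$. This gives the stated bound.

Finally, for $q\le1/10$,

$$\log\vartheta(q)=4\sum_{m\ge1}\operatorname{artanh}q^{2m-1}\le\frac{4q}{(1-q^2)^2}\le5q.\tag{13}$$

The horizon condition implies $q\le(1-\gamma)/10$. Thus $\kappa\le e^{(1-\gamma)/2}\le\gamma^{-1/2}$. ∎

### A.5 Proof of Corollary 5

Use as coordinates the atoms $\theta_j(x)$ and the tail sums of $\mu(x)$. The mean field $h$ has components $\tau_j-F_{\mathcal T_\xi\eta(x)}(\theta_j(x))$ and the tail sums of $\Pi_C\mathcal T_\xi\eta(x)-\mu(x)$.

The noise has a bounded density, so $h$ is Lipschitz on the parameter space. The density is positive, so the zeros of $h$ are exactly the fixed points of $\mathcal U$. Thus $h$ has a unique zero. It is also *cooperative*: each component is nondecreasing in all other coordinates.

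There is a $G_0\ge4$, exceeding all $|z_k|$, with the following property. If $G=\|\theta\|_\infty\ge G_0$ and $|\theta_j(x)|\ge G-3$, then the corresponding component of $h$ points toward zero. Indeed, for positive $\theta_j(x)$ and large $G_0$,

$$F_{\mathcal T_\xi\eta(x)}(\theta_j(x))\ge\Pr\big(R_0+\xi\le(1-\gamma)G-3\mid X_0=x\big)>\tau_N.$$

The negative case is symmetric.

For a cooperative Lipschitz field, the flow preserves order, and trajectories starting where $h\le0$ or $h\ge0$ are monotone (Smith, 1995, Chapter 3). For $G\ge G_0$, we have $h\le0$ at the point with all $\theta_j=G$ and $\mu=\delta_{z_K}$. We have $h\ge0$ at the point with all $\theta_j=-G$ and $\mu=\delta_{z_1}$. These two trajectories converge to the unique zero and enclose all trajectories that start between them. So that zero is the only nonempty compact invariant set.

It remains to bound the iterates $\theta^k$. Their martingale noise $M_k$ is bounded, so $\sum\alpha_kM_k$ converges almost surely. Put $\tilde\theta^k=\theta^k+\sum_{l\ge k}\alpha_lM_l$. Its increments are $\alpha_k$ times the mean field at the $k$-th iterate, and they are at most one in each coordinate.

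Eventually $\|\tilde\theta^k-\theta^k\|_\infty\le1$. From then on, if $\|\tilde\theta^k\|_\infty\ge G_0+1$, every coordinate within one of the maximal absolute value moves toward zero. The norm therefore cannot increase at such a step, and the iterates are bounded.

A bounded stochastic approximation with these steps, a Lipschitz mean field and bounded martingale noise converges almost surely to a compact invariant set of the flow (Borkar, 2008, Chapter 2, Theorem 2). ∎

### A.6 Proof of Theorem 6

An affine change of returns lets us use a grid of consecutive integers. We use Tarski's (1955) theorem that a monotone self-map of a complete lattice has a fixed point. Atoms are ordered coordinatewise and categorical laws stochastically. We also use the equivalence

$$\text{the $j$-th largest atom of }\Pi_Q\nu\text{ exceeds }y\iff\nu(y,\infty)>\frac{j-1/2}N.\tag{14}$$

**Part (a).** Let $z_1=0$ and $z_2=1$, and put

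$$\epsilon=\frac{\gamma(1-\gamma)}{4N},\qquad m_*=\frac{\gamma^2(2+\gamma)}{4N},\qquad u=\frac1{2N}-\frac{\epsilon m_*}2.$$

States $x_0$ and $x_1$ are absorbing, with rewards $0$ and $1-\gamma$. There we set both members to $\delta_0$ and $\delta_1$, respectively. States $x_A$ and $x_B$ have reward zero. State $x_B$ leads to $x_A$. State $x_A$ leads to $x_B$ with probability $\epsilon$, to $x_1$ with probability $u$, and otherwise to $x_0$.

Consider parameters of the following form, with both categorical laws supported on $\{0,1\}$:

- At $x_A$, the atoms are $(0,\dots,0,\theta)$ with $\theta\in[0,\gamma]$, and the categorical mass at $1$ is $m_A\in[\gamma u,\gamma(u+\epsilon)]$.
- At $x_B$, the atoms lie in $[0,\gamma]$, and the categorical mass at $1$ is $m_B\in[0,1]$.

Both targets are supported on $[0,\gamma]$. The target at $x_A$ has mean in $[\gamma u,\gamma(u+\epsilon)]$ and has mass at most $u+\epsilon<3/(2N)$ above zero. By (14), an update preserves the stated form.

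Call $\theta$ *high* if $\theta=\gamma$ and *low* if $\theta\le\gamma^2$. Call $m_B$ *high* if $m_B\ge m_*+\gamma\epsilon/2$ and *low* if $m_B\le m_*-\gamma\epsilon/2$.

The target at $x_A$ has mass $u+\epsilon m_B/2$ at $\gamma$ and no mass in $(\gamma^2,\gamma)$. By (14), the new $\theta$ inherits the label of $m_B$. The new $m_B$ equals $\frac\gamma2(\theta/N+m_A)$. Since $|m_A-\gamma/(2N)|\le\epsilon$, it inherits the label of $\theta$.

Thus (high, high) and (low, low) define disjoint invariant complete lattices, and each contains a fixed point. These are distinct as mixtures, since a fixed mixture determines its members. An orbit starting from (high, low) alternates labels. Its mass at $1$ in state $x_B$ then oscillates while the remaining mass stays in $[0,\gamma]$, so it does not converge. ∎

For the other two parts, we reduce the problem to a function of one variable. Let $\Pi_{\mathbb Z}$ be the categorical projection onto the unbounded grid $\mathbb Z$. For $\lambda\in(0,2/5]$ and $r\in\mathbb R$, define

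$$\Lambda(\theta)=\sum_{n\ge0}\lambda^{n+1}\Pr\nolimits_\theta(Y_n>\theta),\qquad Y_n\sim(B_r\Pi_{\mathbb Z})^nB_r\delta_\theta.$$

**Lemma 10.** *Suppose that $\gamma\ge0.99$, $\mathbb E\xi^2<\infty$, and $\Lambda(\theta_-)<1/2<\Lambda(\theta_+)$ for some $\theta_-<\theta_+$. Then the conclusion of Theorem 6(b) holds.*

*Proof.* Let $L=\lceil L_0\sqrt N\rceil$, with $L_0>|\theta_\pm|$ a large constant to be chosen. The single state has reward $r$ with probability $2\lambda$ and reward $-2L$ otherwise. Take any integer grid with $z_K=L$ and $z_1\le-L$. This is possible whenever $K\ge2L+1$.

For large $G$, the update $\Phi$ is a monotone self-map of the complete lattice of parameters with sorted atoms in $[-G,G]$. Fix $\theta\in\{\theta_-,\theta_+\}$. Modify $\Phi$ by afterwards setting the top atom to $\theta$ and capping all other atoms at $\theta$. The modified map is monotone, so it has a fixed point $u_\theta$.

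Let $\eta$ be the mixture of $u_\theta$ and $\nu$ its target. Let $\omega$ put mass $1/N$ on each of the $N-1$ lower atoms. Then

$$\eta=\tfrac1{2N}\delta_\theta+\tfrac12\omega+\tfrac12\Pi_C\nu,\qquad \nu=2\lambda B_r\eta+(1-2\lambda)B_{-2L}\eta.$$

Iterating gives $\nu=\nu^0+\nu^1$ with nonnegative measures

$$\nu^0=\frac1N\sum_{n\ge0}\lambda^{n+1}(B_r\Pi_C)^nB_r\delta_\theta,\qquad \nu^1=\lambda B_r\omega+\lambda B_r\Pi_C\nu^1+(1-2\lambda)B_{-2L}\eta.$$

We show that $\nu^1$ is negligible above $\theta$. The mass of $\nu^0$ is at most $2/(3N)$. If exactly $m\ge1$ lower atoms exceed $y$, then (14) gives $\nu(y,\infty)>(m+\frac12)/N$. Hence $\nu^1(y,\infty)\ge\frac56m/N$. It follows that

$$\omega(y,\infty)\le\tfrac65\,\nu^1(y,\infty)\qquad\text{for all }y.\tag{15}$$

Let $V(y)=(1+\max(-y,0)/\ell)^{-2}$. This nondecreasing function satisfies

$$V(\gamma y)\le\gamma^{-2}V(y),\qquad V(y+v)\le(1+|v|/\ell)^2V(y).$$

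Fix $\ell$ so large that $\gamma^{-2}(1+1/\ell)^2\,\mathbb E(1+|r+\xi|/\ell)^2\le1.1$. Rounding moves $y$ to at most $\max(y+1,-L)$, and $\eta$ is supported on $(-\infty,L]$. Integrating $V$ in the equation for $\nu^1$ and using (15), we obtain

$$\int V\,d\nu^1\le\tfrac25\cdot1.1\cdot\big(\tfrac65+1\big)\int V\,d\nu^1+V(-L)+\mathbb EV(-L+\xi).$$

The coefficient is $0.968$, and the last two terms are $O(L^{-2})$. Therefore $N\nu^1(\theta,\infty)=O(L_0^{-2})$, uniformly in $N$ and $K$.

The clipped and unclipped chains agree until they leave $[-L,L]$. So $N\nu^0(\theta,\infty)\to\Lambda(\theta)$ as $L_0\to\infty$, again uniformly. For large $L_0$, the mass $\nu(\theta,\infty)$ is thus below $1/(2N)$ at $\theta_-$ and above $1/(2N)$ at $\theta_+$.

By (14), $\Phi(u_{\theta_-})\le u_{\theta_-}$ and $\Phi(u_{\theta_+})\ge u_{\theta_+}$. Tarski's theorem gives one fixed point with top atom at most $\theta_-$ and another with top atom at least $\theta_+$. ∎

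**Part (b).** Take $\lambda=2/5$, $r=0.01$, $\theta_-=0.1$ and $\theta_+=0.8$. First consider the limiting chain with $\gamma=1$ and $\xi=0$. Here $\Lambda(0.8)\ge0.4+0.16\cdot0.81>1/2$. For $\theta=0.1$ and $n\ge1$, the event $Y_n>0.1$ requires the preceding rounded value to be at least one. That value is nonnegative with mean $0.1+0.01n$. Markov's inequality gives

$$\Lambda(0.1)\le0.4+\sum_{n\ge1}0.4^{n+1}(0.1+0.01n)<0.44.$$

Rounding is weakly continuous, so each $Y_n$ converges in law to this limit as $(\gamma,\mathbb E\xi^2)\to(1,0)$. The limiting laws have no atom at $\theta_\pm$. By dominated convergence, $\Lambda(\theta_-)<1/2<\Lambda(\theta_+)$ whenever $1-\gamma$ and $\mathbb E\xi^2$ are at most a small constant $c\le0.01$. Apply Lemma 10. ∎

**Part (c).** It suffices to treat $\sigma\ge\sigma_0$ for an absolute constant $\sigma_0$. For smaller $\sigma$, add the missing Gaussian variance to the reward and enlarge $C$.

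Put $\epsilon=1-\gamma$ and $q_0=e^{-\pi^2\sigma^2}$, and assume $\epsilon\le q_0$. All terms $o(1)$ below refer to $\sigma\to\infty$, uniformly in such $\gamma$. The parameter $q$ of Theorem 4 is then $q_0(1+o(1))$.

Take $r=(1-\gamma)/2+3\sigma$ and start the chain at $\theta=1/2$. For large $\sigma$, both $Y_0$ and $Y_1$ exceed $1/2$ with probability at least $0.99$. Thus $\Lambda(1/2)>1/2$ for $\lambda=2/5$, whereas $\Lambda(1/2)<1/2$ for $\lambda=1/3$. Choose $\lambda\in(1/3,2/5)$ with $\Lambda(1/2)=1/2$. By Lemma 10, it remains to show that $\Lambda'(1/2)>0$.

At $\theta=y=1/2$, let $f_n=\partial_y\Pr_\theta(Y_n\le y)$ and $g_n=\partial_\theta\Pr_\theta(Y_n>y)$. The derivation of (10) also applies on $\mathbb Z$. It bounds both derivatives by $1/\sigma$ everywhere, so

$$\Lambda'(1/2)=\sum_{n\ge0}\lambda^{n+1}(g_n-f_n).$$

Let $\varphi_\sigma$ be the noise density. For $n\ge1$ we have $f_n=\mathbb E\varphi_\sigma(3\sigma+\gamma(\hat Y_n-\frac12))$, and $\hat Y_n/\sigma$ converges in law to $\mathcal N(3n,n)$. Hence, for each fixed $n$,

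$$\sigma f_n\to a_n=\frac{e^{-9(n+1)/2}}{\sqrt{2\pi(n+1)}}.$$

On $\mathbb Z$, the last step of (9) is an equality. By Lemma 9, its middle step can be reversed with factor $1/\kappa$. The replacement argument and (13) therefore give

$$g_n\ge\gamma^{n+1}\kappa^{-n}f_n\ge\big(1-(n+1)\epsilon-5nq\big)f_n.\tag{16}$$

For $n=1$ we need the leading term. By (9) and (10),

$$\gamma^{-2}g_1-f_1=\iint\sum_{k\in\mathbb Z}\big(\psi_{s,s'}(k+s)-\psi_{s,s'}(k)\big)\,ds\,ds',$$

where

$$\psi_{s,s'}(z)=\varphi_\sigma\big(z+s'-s-\tfrac12-3\sigma\big)\,\varphi_\sigma\big(3\sigma+\gamma(z-\tfrac12)\big).$$

This Gaussian function has variance $\sigma^2/(1+\gamma^2)$ and integral $(a_1+o(1))/\sigma$. Its center is

$$\frac12+\frac{s-s'+3\sigma\epsilon}{1+\gamma^2}=\frac12+\frac{s-s'}2+o(1).$$

Formula (12) now yields

$$\begin{aligned}\sigma(\gamma^{-2}g_1-f_1)&=2qa_1\iint\big(\cos\pi(s-s')-\cos\pi(s+s')\big)\,ds\,ds'+o(q)\\&=\Big(\frac{16}{\pi^2}+o(1)\Big)qa_1.\end{aligned}$$

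Use this for $n=1$ and (16) for all other $n$. Since $a_n\le a_1e^{-9(n-1)/2}$ and $\sigma f_n\le1$, dominated convergence gives

$$\sigma\Lambda'(1/2)\ge q\lambda^2a_1\Big[\frac{16}{\pi^2}-5\sum_{n\ge2}n(\lambda e^{-9/2})^{n-1}-o(1)\Big]-\epsilon\sum_{n\ge0}(n+1)\lambda^{n+1}.$$

The first sum, multiplied by five, is below $0.05$, and the second sum is below $2$. For large $\sigma$, the right side is at least $q_0a_1/18-2\epsilon$. This is positive when $H\ge(40/a_1)e^{\pi^2\sigma^2}$. ∎

### A.7 Proof of Proposition 7

Let $x'$ and $x''$ be absorbing with reward zero, and let $0<\epsilon<1/N$. From $x$, move to $x'$ with probability $\epsilon$ and reward zero. Otherwise move to $x''$, receiving reward $D$ with total probability $1/(2N)-\epsilon/2$ and reward $-D$ with the remaining probability.

Let $\hat\eta(x'')=\eta_E(x'')$, let $\hat\eta(x')$ be $\eta_E(x')$ shifted up by one, and define $\hat\eta(x)$ by one update from these laws. Then $\hat\eta(x)=\mathcal U\hat\eta(x)$ and $\|w_\infty(\hat\eta,\eta_E)\|_{p,x}=\epsilon^{1/p}$.

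As $D\to\infty$, (14) shows that the top atoms at $x$ converge to the medians of $B_0\hat\eta(x')$ and $B_0\eta_E(x')$. These medians are unique because the noise density is positive, and they differ by $\gamma$. By monotonicity, the shift lowers no other atom and does not lower the categorical mean. Hence $\hat Q(x)-Q_E(x)\ge\gamma/(4N)$ for large $D$. Choose $\epsilon$ with $C\epsilon^{1/p}<\gamma/(4N)$. ∎
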